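\documentclass{ifacconf}
\usepackage{natbib,amsmath,amssymb,mathptmx}

\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\begin{frontmatter}
\title{On the Number and Size of Coordinators for Nonblockingness
in Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  In this paper, we prove lower bounds for replacing a coordinator for
  nonblockingness with several smaller coordinators that preserve the marked
  behavior. Our systems consist of a fixed number $r\ge 2$ of groups of $m$
  identical subsystems. Each subsystem has a strongly connected private phase,
  and a shared event leads to blocking exactly when every group has a member in
  a critical state. Let $a$ be the number of groups whose critical states cannot
  be recognized by adding up event weights in an abelian group. For every
  sufficiently large fixed size of coordinators, their least number is
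  $\Theta(m^{\min\{a+1,r\}})$. Under an additional assumption, which holds if
  every subsystem has one critical state, we determine the trade-off between
  number and size from polylogarithmic size upwards. With one coordinator per
  subsystem, the optimal size is then bounded, $2^{\Theta(\sqrt{\log m})}$, or
  $2^{\Theta(m^{1-1/\rho})}$ for an integer $\rho\ge 2$, and all these rates
  occur.
\end{abstract}
\begin{keyword}
  Discrete-event system \sep coordination control \sep nonblockingness \sep
  state complexity \sep lower bound.
\end{keyword}
\end{frontmatter}

\section{Introduction}
  Subsystems that are nonblocking in isolation may block when they run in
  parallel. The usual remedy is a coordinator, an additional automaton that
  follows the events of the subsystems and disables those after which no marked
  state can be reached.

  \cite{KMS12} construct such a coordinator within the architecture of
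  \cite{KvS08}, see also \cite{KMS15}. It is the nonblocking part of a product of
  abstractions of the subsystems, and so it may be exponential in their number.
  The same paper treats a safety specification for database users, where three
  states per local supervisor are enough however many users there are. This
  contrast suggests an improvement: to replace the coordinator for
  nonblockingness with several small ones, ideally with one of bounded size for
  each subsystem, without losing any marked behavior.

  Small supervisors are the aim of supervisor reduction, see \cite{SW04}, and of
  supervisor localization, see \cite{CW10}. Systems of isomorphic modules are
  studied by \cite{RL06}. For groups of similar agents, \cite{LCL19} obtain
  controllers whose size does not depend on the number of agents, but which need
  not be maximally permissive. Decompositions of an automaton into an
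  intersection of smaller automata are studied by \cite{KM15}, and the number of
  factors by \cite{JMW21}. Our lower bounds must also allow for the plant, since
  a coordinator may treat words outside the plant arbitrarily. We know of no
  published tight trade-off between the number and the size of coordinators.

  In this paper, we determine the limits of such a replacement for systems with
  a single conflict among $r$ groups of $m$ subsystems. The main result is a
  lower bound. Every group whose critical states cannot be recognized by a
  weighted sum of events multiplies the number of $2^b$-state coordinators by
  $\Omega(m/b)$, whatever events the coordinators observe. Together with bounds
  for the remaining groups, this gives the exact exponent of the number of
  coordinators of any sufficiently large fixed size, for all strongly connected
  private dynamics. Under an additional assumption, we also obtain tight bounds
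  for growing size. For instance, consider two groups of database users, with one
  coordinator per user. If the users of one group may repeat a pending request,
  the optimal size is $2^{\Theta(\sqrt{\log m})}$. If the users of both groups
  may do so, it is $2^{\Theta(\sqrt m)}$.

  The main lower bound uses the information-theoretic method of \cite{BJKS04}.
  Bounds of order $b/m$ on the advantage of protocols for set disjointness are
  due to \cite{BM13}, and trade-offs between nondeterminism and communication
  appear in \cite{HS03}. The new step is to build a hard instance from an
  arbitrary strongly connected automaton that admits no suitable weights. The
  result resembles the reduction of streaming algorithms to linear sketches by
  \cite{LNW14}. That reduction is not available here, because it fails when the
  coordinates are bounded, see \cite{KP20}. Our weights are a variant of the
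  regions of \cite{ER90}. The matching upper bounds use standard tools, namely
  fingerprints modulo primes, cf.~\cite{KR87}, and random check sums as in
  intersecting codes, cf.~\cite{CL85}.

  Section~\ref{sec:prelim} fixes the notation and gives a general upper bound.
  Section~\ref{sec:problem} describes the systems and states the main theorem.
  Sections~\ref{sec:nonlinear} and~\ref{sec:lower} prove the lower bounds, and
  Section~\ref{sec:upper} the matching upper bounds. Section~\ref{sec:local}
  treats one coordinator per subsystem, and Section~\ref{sec:conclusion} lists
  what remains open.

\section{Preliminaries and definitions}\label{sec:prelim}
  We use the standard notation of supervisory control, see \cite{CL08}. A {\em
  generator\/} $G=(Q,E,f,q_0,Q_m)$ is a deterministic finite automaton with a
  partial transition function. Its generated and marked languages are $L(G)$ and
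  $L_m(G)$, and its {\em size\/} is $|Q|$. A state is {\em blocking\/} if no
  marked state can be reached from it. The prefix closure of $L$ is
  $\overline L$, and $\|$ denotes the synchronous product. By an {\em
  automaton\/} we mean a generator with a total transition function. For a word
  $w$ over $E$, the vector $\Psi(w)\in\Z^E$ counts the occurrences of each event.
  We write $\log$ for the binary logarithm and $[m]$ for $\{1,\dots,m\}$.

  \begin{defn}\label{def:coord}
    Generators $C_1,\dots,C_k$ over the event set of $G$ {\em coordinate\/} $G$
    if
    \[
      L(G)\cap L(C_1)\cap\dots\cap L(C_k)=\overline{L_m(G)}\,.
    \]
    For an integer $b\ge1$, let $N(G,b)$ be the least $k\ge1$ such that $k$
    generators of size at most $2^b$ coordinate $G$, and let it be infinite if
    there is no such $k$.
  \end{defn}

  With all states of the coordinators marked, the equation says that the closed
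  loop is nonblocking and marks $L_m(G)$. A coordinator over a smaller event set
  is included by adding self-loops, which does not change its size. Our lower
  bounds therefore hold for every choice of the coordinator events. The
  coordinator for nonblockingness of \cite{KMS12} satisfies the definition with
  $k=1$.

  If conflicts involve few subsystems, one can coordinate parts of the system
  separately.

  \begin{prop}\label{prop:general}
    Let $G=G_1\|\dots\|G_h$, where $L_m(G)\neq\emptyset$ and each $G_i$ has size
    at most $n\ge2$. Assume that every reachable blocking state of $G$ has at
    most $r$ components that already form a blocking state of the product of the
    corresponding subsystems. Then $N(G,b)=O((h/b)^r)$ for $r\log n\le b\le h$,
    with a constant depending on $r$ and $n$.
  \end{prop}
  \begin{pf}
    Let $\beta=\lfloor b/(r\log n)\rfloor$, and split the subsystems into
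    $\lceil h/\beta\rceil$ sets of at most $\beta$ members. For each $r$-tuple of
    these sets, take the product of their members and delete its blocking states.
    The result has size at most $n^{r\beta}\le 2^b$. All these coordinators allow
    the prefixes of marked words of $G$. By the assumption, any other word of
    $L(G)$ is refused by one of them.
  \qed\end{pf}

  We show below that this bound is optimal for every $r\ge2$, even for subsystems
  with five states.

\section{Coordination of groups of workers}\label{sec:problem}
  In this section, we describe the systems under study, classify their private
  dynamics, and state the main theorem.

  \begin{defn}
    A {\em worker\/} is a generator $W=(Q,\Pi,f,q_0,Z)$ with a strongly connected
    transition graph and with $q_0\in Z\neq Q$. The states outside $Z$ are {\em
    critical}.
  \end{defn}

  Let $W^m$ be the synchronous product of $m$ copies of $W$ with pairwise
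  disjoint event sets, and let $u^{(i)}$ be the $i$th copy of a word $u\in\Pi^*$.
  A word of $L(W^m)$ is {\em clean\/} if it leaves all copies in $Z$, and {\em
  critical\/} otherwise. We use the same terms for words of $L(W)$. Words outside
  the generated language are neither clean nor critical.

  Fix workers $W_1,\dots,W_r$, $r\ge2$, with disjoint event sets. We extend $W_t$
  to a {\em subsystem of type $t$\/} by adding shared events $g,d_1,\dots,d_r$
  and three states $\mathit{yes}$, $\mathit{no}$, $\mathit{end}$. The event $g$
  leads from the critical states to $\mathit{no}$, and from the other states of
  $W_t$ to $\mathit{yes}$. Every $d_j$ leads from $\mathit{yes}$ to
  $\mathit{end}$, and every $d_j$ with $j\ne t$ leads from $\mathit{no}$ to
  $\mathit{end}$. Only $\mathit{end}$ is marked. Each subsystem is nonblocking.

  Thus, the subsystems work privately, commit together by $g$, and then have to
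  agree on one of $r$ options. A subsystem of type $t$ that commits in a critical
  state refuses option $t$.

  \begin{prob}\label{prob}
    Let $H_m$ be the synchronous product of $r$ groups of subsystems, where group
    $t$ consists of $m$ copies of type $t$. The events $g,d_1,\dots,d_r$ are
    common to all subsystems, and all other events are private to one copy.
    Determine $N(m,b)=N(H_m,b)$. $\hfill\diamond$
  \end{prob}

\subsection{Detectors}
  A {\em history\/} is a word of $L(W_1^m\|\dots\|W_r^m)$. It is {\em
  dangerous\/} if its projection to every group is critical. A {\em detector\/}
  is an automaton over the private events such that every history it marks is
  dangerous.

  \begin{lem}\label{lem:detector}
    The number $N(m,b)$ is the least number of detectors of size at most $2^b$
    that together mark all dangerous histories.
  \end{lem}
  \begin{pf}
    After any history, all workers can return to their initial states and execute
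    $gd_1$. After a history $w$ and the event $g$, the event $d_t$ is possible if
    and only if the projection of $w$ to group $t$ is clean. Hence
    $L(H_m)\setminus\overline{L_m(H_m)}$ consists of the words $wg$ with $w$
    dangerous.

    In particular, each of the coordinators in Definition~\ref{def:coord}
    generates all histories. Mark exactly its states in which $g$ is undefined,
    delete the shared events, and replace missing transitions with self-loops.
    This gives the required detectors. Conversely, a detector becomes a
    coordinator if we add self-loops under $g$ to its unmarked states and under
    $d_1,\dots,d_r$ to all its states.
  \qed\end{pf}

  Only $g$ is ever disabled, so all other events may be uncontrollable.

\subsection{Linear and nonlinear workers}
  \begin{defn}\label{def:linear}
    A worker $W$ is {\em linear\/} if its events can be given weights in an
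    abelian group so that a word of $L(W)$ is clean if and only if the sum of its
    weights is zero. Otherwise, it is {\em nonlinear}. A linear worker is
    \begin{enumerate}
      \item {\em counting\/} if such weights can be chosen in $\Z$ with a
        nonnegative sum on every word of $L(W)$,
      \item {\em toggling\/} if there are states $q,q'$ and words $y,y'$ such
        that $f(q,y)$ and $f(q',y')$ are in $Z$, while $f(q,y')$ and $f(q',y)$
        are defined and critical.
    \end{enumerate}
  \end{defn}

  In a linear worker, two words that reach the same state $q$ have the same
  weight, since a common suffix makes both clean. We denote this weight by
  $\phi(q)$. It is nonzero exactly in the critical states.

  \begin{lem}\label{lem:single}
    A linear worker with exactly one critical state is counting or toggling.
  \end{lem}
  \begin{pf}
    Let $q'$ be the critical state. Transitions between $Z$ and $q'$ have nonzero
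    weight and all others have weight zero, so no event labels transitions of
    both sorts. If an event $e$ leads both from some $q\in Z$ to $q'$ and from
    $q'$ to $Z$, then the worker is toggling with $y=\eps$ and $y'=e$. Otherwise,
    give weight $1$ to the events leading from $Z$ to $q'$, weight $-1$ to those
    leading from $q'$ to $Z$, and weight $0$ to the rest.
  \qed\end{pf}

  \begin{exmp}\label{ex:workers}
    Let $Q=\{0,1\}$ and $Z=\{0\}$. The worker with $f(0,x)=1$ and $f(1,y)=0$ is
    counting. The worker with $f(0,x)=1$ and $f(1,x)=0$ is toggling, with weights
    in $\Z_2$. The first worker becomes nonlinear if we add the self-loop
    $f(1,x)=1$, because the weight of $x$ would have to be both $\phi(1)$ and
    zero. Self-loops are not the only obstacle. A cycle on $\{0,1,2\}$ under one
    event is toggling for $Z=\{0\}$, but nonlinear for $Z=\{0,1\}$.
    \hfill$\triangleleft$
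  \end{exmp}

\subsection{The trade-off}
  \begin{thm}\label{thm:main}
    In Problem~\ref{prob}, let exactly $a$ of the $r$ workers be nonlinear. There
    is a constant $c$, depending only on the workers, such that the following
    statements hold for $c\le b\le m$.
    \begin{enumerate}
      \item For every fixed $b$, $N(m,b)=\Theta(m^{\min\{a+1,r\}})$.
      \item If $a=r$, then $N(m,b)=\Theta((m/b)^r)$.
      \item If some worker is toggling, then $N(m,b)=\Theta((m/b)^{a+1})$.
      \item If $a<r$, all linear workers are counting, and $b\ge c\log\log m$,
        then
        \[
          N(m,b)=\Theta\left(\Bigl(\frac mb\Bigr)^{a}
          \Bigl\lceil\frac{\log m}{b}\Bigr\rceil\right).
        \]
    \end{enumerate}
    The implied constants depend only on the workers, and in (1) also on $b$.
  \end{thm}

  The theorem follows from Theorems~\ref{thm:lower} and~\ref{thm:upper} below.
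  Statement (1) applies to all workers. If every linear worker is counting or
  toggling, then the workers fall under one of (2)--(4). By
  Lemma~\ref{lem:single}, this is so whenever each worker has one critical state.
  Finally, $H_m$ satisfies the assumption of Proposition~\ref{prop:general}.
  Statement (2) for the two-state nonlinear worker of Example~\ref{ex:workers}
  thus shows that the proposition is optimal.

\section{Nonlinear workers}\label{sec:nonlinear}
  An automaton over the events of $W^m$ {\em notices\/} a critical word if no
  clean word leads it to the same state. An automaton of size $2^b$ can follow
  about $b$ copies exactly. If a single random copy is critical, it then notices
  this with probability about $b/m$. We show that, for a nonlinear worker, no
  automaton does better on a suitable random word.

  We first express nonlinearity in terms of words.

  \begin{lem}\label{lem:words}
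    Let $W$ be a nonlinear worker. There are nonempty words $v,y_1,\dots,y_n$, a
    set $J\subseteq[n]$, and a critical word $w$ such that
    \begin{enumerate}
      \item $vy_1\cdots y_j$ is clean for $0\le j\le n$,
      \item $w$ is an interleaving of the words $y_j$, $j\in J$, and of a
        permutation of $v$.
    \end{enumerate}
  \end{lem}
  \begin{pf}
    Let $\Lambda\subseteq\Z^\Pi$ be the subgroup generated by the vectors
    $\Psi(x)$ of clean words $x$. Give the event $e$ the weight $\Psi(e)+\Lambda$
    in $\Z^\Pi/\Lambda$. All clean words have weight zero. As $W$ is nonlinear,
    so does some critical word $w_0$. Hence
    \[
      \Psi(w_0)=\sum_{j=1}^{h}\delta_j\Psi(x_j)
    \]
    for nonempty clean words $x_j$ and signs $\delta_j=\pm1$. Here $h\ge1$,
    because $w_0\ne\eps$.

    Put $n=2h$ and $y_{2j-1}=x_j$, and let $y_{2j}$ be a nonempty word leading
    from $f(q_0,x_j)$ to $q_0$. Then $v=y_1\cdots y_n$ leads from $q_0$ to $q_0$,
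    and (1) holds. Let $J$ contain $2j-1$ if $\delta_j=1$, and $2j$ if
    $\delta_j=-1$. Let $u$ be the concatenation of the words $y_{2j-1}y_{2j}$
    with $\delta_j=-1$. The word $w=vuw_0$ is critical, and
    \[
      \Psi(w)=\Psi(v)+\sum_{j\in J}\Psi(y_j)\,.
    \]
    Deleting the factors $y_j$, $j\in J$, from the prefix $v$ of $w$ therefore
    turns $w$ into a permutation of $v$.
  \qed\end{pf}

  Fix these words and put $T=|w|$. Cut $vy_1\cdots y_n$ into $p=|v|+n$ {\em
  pieces\/} $z_1,\dots,z_p$, namely the single events of $v$ followed by the
  words $y_1,\dots,y_n$. A {\em timing\/} of a piece is a nondecreasing map from
  its positions to $[T]$. Each piece $y_j$ has one more timing, called {\em
  absent}. A {\em schedule\/} $\sigma=(\sigma_1,\dots,\sigma_p)$ is an arbitrary
  choice of a timing for each piece. Its word $\langle\sigma\rangle$ lists the
  events of the present pieces by time, with ties resolved by their order in
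  $z_1\cdots z_p$. This word need not belong to $L(W)$.

  A schedule is {\em orderly\/} if its present pieces are $z_1,\dots,z_\ell$ for
  some $\ell\ge|v|$ and the times do not decrease along $z_1\cdots z_\ell$. An
  {\em edge\/} is an unordered pair of orderly schedules that differ in exactly
  one coordinate. Let $\mathcal E$ be the set of edges. Let $\sigma^0$ be the
  orderly schedule in which all events of $v$ have time $1$ and all $y_j$ are
  absent.

  \begin{lem}\label{lem:schedules}
    The schedules have the following properties.
    \begin{enumerate}
      \item The word of every orderly schedule is clean.
      \item Every orderly schedule is joined to $\sigma^0$ by a path of at most
        $p$ edges.
      \item There is a schedule $\sigma^*$ with $\langle\sigma^*\rangle=w$.
      \item For each $\ell\in[p]$, some orderly schedule $\tau^\ell$ agrees with
        $\sigma^*$ in coordinate $\ell$.
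    \end{enumerate}
  \end{lem}
  \begin{pf}
    Property (1) is Lemma~\ref{lem:words}(1). For (2), make the pieces $y_j$
    absent from the last to the first, and then move the events of $v$ to time
    $1$ from the first to the last. For (3), make the $y_j$ with $j\notin J$
    absent, and give every other event its position in the interleaving $w$ as
    its time. For (4), take $\sigma^0$ if $z_\ell$ is absent in $\sigma^*$.
    Otherwise, keep the timing $\sigma^*_\ell$, put all earlier pieces at time
    $1$, and put all later pieces at time $T$.
  \qed\end{pf}

  \begin{thm}\label{thm:nonlinear}
    For every nonlinear worker $W$ there is a constant $c$ with the following
    property. For all $m,b\ge1$ and any $k$ automata of size at most $2^b$, some
    critical word of $W^m$ is noticed by at most $ckb/m$ of them.
  \end{thm}
  \begin{pf}
    We define a random critical word, independently of the automata, and show
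    that each automaton notices it with probability at most $cb/m$. The theorem
    then follows by averaging.

    {\em The random word.} For an $m$-tuple $x=(x_1,\dots,x_m)$ of schedules, let
    $\langle x\rangle$ be the concatenation of $Tp$ blocks, indexed by the pairs
    $(\theta,\ell)\in[T]\times[p]$ in lexicographic order. Block $(\theta,\ell)$
    lists, for $i=1,\dots,m$, the $i$th copies of those events of $z_\ell$ to
    which $x_i$ gives time $\theta$. The projection of $\langle x\rangle$ to copy
    $i$ is $\langle x_i\rangle^{(i)}$.

    Independently for each $i\in[m]$, choose an edge $D_i\in\mathcal E$
    uniformly, and then choose one of its two ends $X_i$ uniformly. Put
    $D=(D_1,\dots,D_m)$ and $X=(X_1,\dots,X_m)$. Now choose $i\in[m]$ uniformly,
    replace $X_i$ with $\sigma^*$, and take the word of the resulting tuple. By
    Lemma~\ref{lem:schedules}(1) and (3), this word is critical.

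    {\em Transcripts.} Fix an automaton of size at most $2^b$. Let the transcript
    $M(x)$ be the sequence of its states at the ends of the blocks of
    $\langle x\rangle$. Fix also an index $i$ and a value $d$ of $(D_j)_{j\ne
    i}$. For an arbitrary schedule $\sigma$, let $\pi_\sigma$ be the distribution
    of the transcript, given $d$, when $X_i$ is replaced with $\sigma$. It is
    defined even if $\langle\sigma\rangle\notin L(W)$, because the transition
    function is total.

    The transcript equals $\mu$ if and only if every block leads between the two
    states prescribed by $\mu$, the first block starting in the initial state.
    Block $(\theta,\ell)$ depends only on the $\ell$th coordinates of the $m$
    schedules. Given $d$, each $X_j$ with $j\ne i$ is random in only one
    coordinate, so these $p$ collections of coordinates are independent. Hence
    \begin{equation}\label{eq:product}
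      \pi_\sigma(\mu)=\prod_{\ell=1}^{p}\alpha_\ell(\mu,\sigma_\ell)
    \end{equation}
    for some nonnegative functions $\alpha_\ell$.

    {\em Distances.} Using the Euclidean norm, put
    \[
      \Delta(\sigma,\tau)=\bigl\lVert\sqrt{\pi_\sigma}-\sqrt{\pi_\tau}\bigr\rVert,
      \qquad
      \eta^2=\sum_{\{\sigma,\tau\}\in\mathcal E}\Delta(\sigma,\tau)^2 ,
    \]
    where $\eta=\eta(i,d)\ge0$. By Lemma~\ref{lem:schedules}(2) and the triangle
    inequality, $\Delta(\sigma^0,\tau)\le p\eta$ for every orderly $\tau$.

    Let $\sigma^\ell$ agree with $\sigma^*$ in the first $\ell$ coordinates and
    with $\sigma^0$ in the others. Then $\sigma^\ell$ agrees with $\tau^\ell$ in
    coordinate $\ell$ and with $\sigma^{\ell-1}$ elsewhere. By (\ref{eq:product})
    and Lemma~\ref{aux:mix},
    $\Delta(\tau^\ell,\sigma^\ell)\le\sqrt2\,\Delta(\tau^\ell,\sigma^{\ell-1})$.
    Therefore,
    \[
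      \Delta(\sigma^0,\sigma^\ell)\le
      p\eta+\sqrt2\,\bigl(p\eta+\Delta(\sigma^0,\sigma^{\ell-1})\bigr).
    \]
    As $1+2\sqrt2<4$, induction gives
    $\Delta(\sigma^0,\sigma^\ell)\le4^\ell p\eta$. In particular,
    $\Delta(\sigma^0,\sigma^*)\le4^pp\eta$.

    If $\pi_{\sigma^0}(\mu)>0$, then $\mu$ is the transcript of a tuple of
    orderly schedules, so its last state is reached by a clean word. Given $i$
    and $d$, the random critical word is thus noticed with probability at most
    \begin{equation}\label{eq:notice}
      \sum_{\mu:\ \pi_{\sigma^0}(\mu)=0}\pi_{\sigma^*}(\mu)
      \le\Delta(\sigma^0,\sigma^*)^2\le16^pp^2\eta(i,d)^2 .
    \end{equation}

    {\em Information.} The transcript $M=M(X)$ of the unmodified tuple has
    entropy at most $Tpb$. The variables $X_i$ are independent given $D$, so
    Lemma~\ref{aux:info}(1) gives
    \[
      \sum_{i=1}^m I(X_i;M\mid D)\le Tpb\,.
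    \]
    Given $d$ and $D_i=\{\sigma,\tau\}$, the variable $X_i$ is uniform on
    $\{\sigma,\tau\}$, and the two conditional distributions of $M$ are
    $\pi_\sigma$ and $\pi_\tau$. By Lemma~\ref{aux:info}(2),
    \[
      I(X_i;M\mid D)\ge\frac{1}{2|\mathcal E|}\,\mathbb E_d\,\eta(i,d)^2 .
    \]
    The mean of $\eta(i,d)^2$ over $i$ and $d$ is therefore at most
    $2|\mathcal E|Tpb/m$. Together with (\ref{eq:notice}), this proves the claim
    with $c=2\cdot16^pp^3|\mathcal E|T$, which depends only on $W$.
  \qed\end{pf}

\section{Lower bounds on the number of coordinators}\label{sec:lower}
  Theorem~\ref{thm:nonlinear} will let us discard most detectors at each
  nonlinear group. The next lemma bounds the number that must remain for one
  further group.

  \begin{lem}\label{lem:cover}
    Let $W$ be a worker, and let $A_1,\dots,A_k$ be automata of size at most
    $s\ge2$. If every critical word of $W^m$ is noticed by one of them, then
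    \begin{enumerate}
      \item $s^k\ge m+1$,
      \item $s^k\ge2^m$ if $W$ is toggling,
      \item $k\ge m/s^{4s}$.
    \end{enumerate}
  \end{lem}
  \begin{pf}
    No state of the product of the automata is reached by both a clean and a
    critical word. Fix a critical word $x$ of $W$ and a word $\bar x$ leading
    from $f(q_0,x)$ to $q_0$. For a word $u$ and $X\subseteq[m]$, let $u^X$ be
    the concatenation of the words $u^{(i)}$, $i\in X$, in increasing order.

    (1) For $0\le j<j'\le m$, the word $x^{[j]}\bar x^{[j]}$ is clean and
    $x^{[j']}\bar x^{[j]}$ is critical. The $m+1$ words $x^{[j]}$ thus reach
    different states of the product.

    (2) Take $q,q',y,y'$ from Definition~\ref{def:linear}. For $X\subseteq[m]$,
    let $u_X$ move the copies in $X$ to $q$ and the others to $q'$. Let $v_X$
    execute $y$ in the copies in $X$ and $y'$ in the others. Then $u_Yv_X$ is
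    clean if $Y=X$, and critical otherwise. The $2^m$ words $u_X$ thus reach
    different states of the product.

    (3) Call copies $i$ and $i'$ {\em $j$-equivalent\/} if $x^{(i)}$ and
    $x^{(i')}$ induce the same map on the states of $A_j$, and so do
    $\bar x^{(i)}$ and $\bar x^{(i')}$. Counted separately for each $j$, there
    are $h\le ks^{2s}$ equivalence classes in total. Put $n=s!$. The $n$th power
    of any map of a set of at most $s$ elements to itself is idempotent.

    In each class $R$, reserve a subset $R'$ of $\min\{n,|R|\}$ copies. Suppose
    that at least $n(1+h\ln n)$ copies are not reserved in any class. Apply
    Lemma~\ref{aux:zerosum} to their incidence vectors with the classes, taken in
    $\Z_n^h$. We get a nonempty set $X$ of unreserved copies such that $n$
    divides $|X\cap R|$ for every class $R$. If $R$ meets $X$, then $|R'|=n$.

    Let $z$ consist of $x^X$ followed by the factors $x^{R'}\bar x^{R'}$, one for
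    each class $R$ that meets $X$. Each factor returns its copies to $q_0$ and
    involves no member of $X$. Hence $z$ is critical.

    Fix $j$. For each class $R$ of $j$-equivalence that meets $X$, insert
    $\bar x^{X\cap R}$ immediately after the factor of $R$. These classes
    partition $X$, so the new word is clean. The word $\bar x^{R'}$ induces an
    idempotent map on $A_j$, and $\bar x^{X\cap R}$ induces a power of the same
    map. The insertions therefore do not change the state of $A_j$. Thus no $A_j$
    notices $z$, a contradiction.

    It follows that $m<hn+n(1+h\ln n)\le hn(2+\ln n)\le ks^{4s}$, since both $n$
    and $2+\ln n$ are at most $s^s$.
  \qed\end{pf}

  \begin{thm}\label{thm:lower}
    In Problem~\ref{prob}, let exactly $a$ workers be nonlinear. There is a
    constant $c$, depending only on the workers, such that for all $m,b\ge1$,
    \[
      N(m,b)\ge\Bigl(\frac{m}{cb}\Bigr)^{a}\,\nu
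    \]
    holds with $\nu=1$. If $a<r$, it also holds with
    $\nu=\lceil\log(m+1)/b\rceil$ and with $\nu=m/s^{4s}$, where $s=2^b$. If some
    worker is toggling, it also holds with $\nu=m/b$.
  \end{thm}
  \begin{pf}
    Let $W_1,\dots,W_a$ be the nonlinear workers, and let $c\ge1$ be a constant
    for which Theorem~\ref{thm:nonlinear} holds for all of them. Let
    $\mathcal A_0$ be a set of detectors as in Lemma~\ref{lem:detector}.

    For $t=1,\dots,a$, we choose a critical word $w_t$ of $W_t^m$ and a set
    $\mathcal A_t\subseteq\mathcal A_{t-1}$. Restrict the detectors of
    $\mathcal A_{t-1}$ to the events of group $t$, and start them in the states
    reached by $w_1\cdots w_{t-1}$. Let $w_t$ be the word given by
    Theorem~\ref{thm:nonlinear}, and let $\mathcal A_t$ consist of the detectors
    that notice it. Then
    \begin{equation}\label{eq:shrink}
      |\mathcal A_a|\le(cb/m)^a\,|\mathcal A_0|\,.
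    \end{equation}

    Consider a history $w_1\cdots w_az$, where $z$ contains only events of the
    linear groups. A detector in $\mathcal A_{t-1}\setminus\mathcal A_t$ reaches
    the same state if $w_t$ is replaced with a suitable clean word. The modified
    word is a history that is not dangerous, so the detector marks neither word.
    Hence only detectors of $\mathcal A_a$ can mark $w_1\cdots w_az$. Some
    history of this form is dangerous, so $|\mathcal A_a|\ge1$.

    If $a<r$, number the workers so that $W_r$ is toggling if any worker is.
    Choose arbitrary critical words $w_t$ of $W_t^m$ for $a<t<r$. Restrict the
    detectors of $\mathcal A_a$ to group $r$, and start them in the states
    reached by $w_1\cdots w_{r-1}$. They mark no clean word of $W_r^m$, and every
    critical word is marked, and hence noticed, by one of them.
    Lemma~\ref{lem:cover} gives $|\mathcal A_a|\ge\nu$ for each of the remaining
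    values of $\nu$. The theorem follows from (\ref{eq:shrink}).
  \qed\end{pf}

\section{Construction of the coordinators}\label{sec:upper}
  To match the lower bounds, a detector follows a few copies of each nonlinear
  worker exactly and keeps check sums for all linear groups at once.

  \begin{thm}\label{thm:upper}
    In Problem~\ref{prob}, let exactly $a$ workers be nonlinear. There is a
    constant $c$, depending only on the workers, such that for $c\le b\le m$,
    \[
      N(m,b)=O\bigl((m/b)^{\min\{a+1,r\}}\bigr).
    \]
    If all linear workers are counting and, in addition, $b\ge c\log\log m$, then
    $N(m,b)=O((m/b)^a\lceil(\log m)/b\rceil)$.
  \end{thm}
  \begin{pf}
    Let $n$ bound the size of the workers, and let $\beta\le m$ be an integer
    larger than a suitable constant. We construct a list of $K$ automata of size
    $2^{O(\beta)}$, called {\em tests}, such that a history passes some test if
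    and only if all linear groups are critical. If $a=r$, one trivial test is
    enough. Below, $q_{t,i}$ is the current state of copy $i$ in group $t$, and
    $\phi_t$ is the weight function of a linear worker $W_t$.

    {\em Arbitrary linear workers.} The weights of $W_t$ generate a finitely
    generated abelian group. This group has a finite quotient in which the
    finitely many nonzero values of $\phi_t$ remain nonzero. We may thus assume
    that the weights lie in a finite group.

    A test is given by sets $R_1,\dots,R_\beta\subseteq[m]$. For every linear
    group $t$ and every $j$, it stores $\sum_{i\in R_j}\phi_t(q_{t,i})$. An event
    of copy $i$ adds its weight to the sums of its group with $i\in R_j$. The
    test is passed if every linear group has a nonzero sum, which implies that
    all these groups are critical.

    Fix a global state in which all linear groups are critical, and choose the
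    sets uniformly and independently. Each sum vanishes with probability at most
    $1/2$, as one sees by deciding the membership of a critical copy last. The
    test thus fails with probability at most $r2^{-\beta}\le2^{-\beta/2}$. There
    are at most $n^{rm}$ global states. By the union bound, there is a list of
    $K=\lfloor2rm(\log n)/\beta\rfloor+1$ tests with the required property.

    {\em Counting workers.} The sum $\Phi_t=\sum_{i\in[m]}\phi_t(q_{t,i})$ lies
    between $0$ and $\kappa m$ for a constant $\kappa\ge1$, and it is nonzero if
    and only if group $t$ is critical. Put
    $K=\lfloor r\log(\kappa m)/\beta\rfloor+1$. If $\beta\ge\log\log m$ and
    $\beta$ is large enough, then $K\le2^\beta$. By Chebyshev's estimate, there
    are then at least $K$ primes in $(2^\beta,4^\beta]$. Choose $K$ of them. The
    test for a prime stores all $\Phi_t$ modulo this prime, and it is passed if
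    all residues are nonzero. If all $\Phi_t$ are nonzero, their product is at
    most $(\kappa m)^r<2^{\beta K}$. Hence one of the chosen primes divides none
    of them.

    {\em The detectors.} Split each nonlinear group into $\lceil m/\beta\rceil$
    sets of at most $\beta$ copies. For each choice of one set per nonlinear
    group and one test, take the product of the chosen copies and the test,
    completed with self-loops. Mark a state if each chosen set has a critical
    member and the test is passed. These $\lceil m/\beta\rceil^aK$ automata are
    detectors, and together they mark all dangerous histories. Their size is at
    most $2^{c'\beta}$ for a constant $c'\ge1$. It remains to put
    $\beta=\lfloor b/c'\rfloor$ and to apply Lemma~\ref{lem:detector}.
  \qed\end{pf}

  The threshold in Theorem~\ref{thm:main}(4) has the right order. If $a<r$ and
  $b\le\frac12\log\log m$, then $s^{4s}=m^{o(1)}$ for $s=2^b$, and
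  Theorem~\ref{thm:lower} gives $N(m,b)\ge m^{a+1-o(1)}$.

\section{One coordinator per subsystem}\label{sec:local}
  We now ask how large the coordinators must be if one of them is attached to
  each local supervisor. Let $B(m)$ be the least $b$ with $N(m,b)\le rm$. Thus,
  $2^{B(m)}$ is the optimal size up to a factor of two.

  \begin{cor}\label{cor:local}
    In Problem~\ref{prob}, let exactly $a$ workers be nonlinear.
    \begin{enumerate}
      \item If $a=0$, then $B(m)=O(1)$. Otherwise, $B(m)=\Omega(\sqrt{\log m})$.
      \item Assume that $a\ge1$ and that every linear worker is counting or
        toggling. Put $\rho=a+1$ if some worker is toggling, and $\rho=a$
        otherwise. Then
        \[
          B(m)=\begin{cases}
            \Theta(\sqrt{\log m}) & \text{if } \rho=1,\\
            \Theta(m^{1-1/\rho}) & \text{if } \rho\ge2.
          \end{cases}
        \]
    \end{enumerate}
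  \end{cor}
  \begin{pf}
    (1) If $a=0$, then $N(m,b)=O(m/b)$, which is at most $rm$ for a sufficiently
    large constant $b$. Let $a\ge1$ and $b=B(m)$. If $a\ge2$, then
    Theorem~\ref{thm:lower} gives $rm\ge(m/(cb))^a$, so $b=\Omega(\sqrt m)$. If
    $a=1$, then $a<r$, and the theorem gives $rm\ge m(\log m)/(cb^2)$.

    (2) For $\rho=1$, the lower bound is (1). For $\rho\ge2$, it follows from
    $N(m,b)=\Omega((m/b)^\rho)$. For the upper bounds, apply
    Theorem~\ref{thm:upper} with $b=\lceil\gamma\sqrt{\log m}\,\rceil$ and
    $b=\lceil\gamma m^{1-1/\rho}\rceil$, respectively. For large $m$, this gives
    $O(m/\gamma^2)$ and $O(m/\gamma^\rho)$ coordinators. Both numbers are at most
    $rm$ if the constant $\gamma$ is large enough.
  \qed\end{pf}

  The two-state workers of Example~\ref{ex:workers} realize all these rates with
  subsystems of five states. In particular, there is no $\delta>0$ such that size
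  $2^{O(m^{1-\delta})}$ is enough for all $r$.

  \begin{exmp}
    As in \cite{KMS12}, let a database user execute request, access, and exit in
    a cycle. Declare the two states inside a transaction critical. This worker is
    counting, with weights $1$, $0$, and $-1$. Call a user {\em impatient\/} if it
    may repeat the request while waiting for access. This single self-loop makes
    the worker nonlinear.

    Take $r=2$, so that the commit has to be disabled exactly when both groups
    have a transaction in progress. If the users of one group are impatient and
    those of the other are not, the optimal size with one coordinator per user is
    $2^{\Theta(\sqrt{\log m})}$. If all users are impatient, it is
    $2^{\Theta(\sqrt m)}$. In both cases, $\Theta(m^2)$ coordinators of a
    sufficiently large fixed size are necessary and sufficient.
    \hfill$\triangleleft$
  \end{exmp}

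\section{Conclusion}\label{sec:conclusion}
  We have shown how far a coordinator for nonblockingness can be split for
  systems with one conflict among groups of strongly connected workers. A single
  nonlinear worker rules out one bounded coordinator per subsystem. If all
  workers are nonlinear, coordinating parts of the system separately is optimal
  up to a constant factor.

  For growing size, our bounds do not match in general if no worker is toggling
  and some linear worker is not counting. They also leave a gap for counting
  workers when $b$ grows but stays below $c\log\log m$. We have not treated
  conflicts that involve several sets of states within one group, nor
  coordinators that are allowed to remove marked behavior.

\section*{Auxiliary results}
  Here $H$ and $I$ denote entropy and mutual information in bits, and all random
  variables take finitely many values. The first part of the following lemma is a
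  standard consequence of the chain rule.

  \begin{lem}[\cite{Lin91,BJKS04}]\label{aux:info}
    The following inequalities hold.
    \begin{enumerate}
      \item If $X_1,\dots,X_m$ are independent given $D$, then
        $\sum_iI(X_i;M\mid D)\le H(M)$.
      \item If $X$ is uniform on two values, and $\pi$ and $\pi'$ are the two
        conditional distributions of $M$, then
        $I(X;M)\ge\frac12\lVert\sqrt\pi-\sqrt{\pi'}\rVert^2$.
    \end{enumerate}
  \end{lem}

  \begin{lem}[\cite{BJKS04}]\label{aux:mix}
    Let $\alpha,\alpha',\gamma,\gamma'$ be nonnegative functions on a finite set
    such that $\alpha\gamma$, $\alpha\gamma'$, $\alpha'\gamma$, and
    $\alpha'\gamma'$ are probability distributions. Then
    \[
      \lVert\sqrt{\alpha\gamma}-\sqrt{\alpha\gamma'}\rVert\le
      \sqrt2\,\lVert\sqrt{\alpha\gamma}-\sqrt{\alpha'\gamma'}\rVert\,.
    \]
  \end{lem}
  \begin{pf}
    Since $\alpha+\alpha'\ge2\sqrt{\alpha\alpha'}$,
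    \begin{align*}
      &\lVert\sqrt{\alpha\gamma}-\sqrt{\alpha\gamma'}\rVert^2+
       \lVert\sqrt{\alpha'\gamma}-\sqrt{\alpha'\gamma'}\rVert^2\\
      &\quad=4-2\textstyle\sum(\alpha+\alpha')\sqrt{\gamma\gamma'}
       \le4-4\textstyle\sum\sqrt{\alpha\gamma\alpha'\gamma'}\,,
    \end{align*}
    and the last expression equals
    $2\lVert\sqrt{\alpha\gamma}-\sqrt{\alpha'\gamma'}\rVert^2$.
  \qed\end{pf}

  The last lemma is a special case of a bound of van Emde Boas and Kruyswijk.

  \begin{lem}[Theorem~1.1, \cite{AGP94}]\label{aux:zerosum}
    For $n\ge2$ and $h\ge1$, every sequence of at least $n(1+h\ln n)$ elements of
    $\Z_n^h$ has a nonempty subsequence with sum zero.
  \end{lem}

\begin{thebibliography}{99}

\bibitem[Alford et~al.(1994)]{AGP94}
Alford, W.R., Granville, A., and Pomerance, C. (1994). There are infinitely many
Carmichael numbers. \emph{Ann. of Math.}, 139, 703--722.

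\bibitem[Bar-Yossef et~al.(2004)]{BJKS04}
Bar-Yossef, Z., Jayram, T.S., Kumar, R., and Sivakumar, D. (2004). An information
statistics approach to data stream and communication complexity. \emph{J. Comput.
System Sci.}, 68, 702--732.

\bibitem[Braverman and Moitra(2013)]{BM13}
Braverman, M. and Moitra, A. (2013). An information complexity approach to
extended formulations. In \emph{Proc. STOC 2013}.

\bibitem[Cai and Wonham(2010)]{CW10}
Cai, K. and Wonham, W.M. (2010). Supervisor localization: A top-down approach to
distributed control of discrete-event systems. \emph{IEEE Trans. Automat.
Control}, 55, 605--618.

\bibitem[Cassandras and Lafortune(2008)]{CL08}
Cassandras, C.G. and Lafortune, S. (2008). \emph{Introduction to Discrete Event
Systems}. Springer, 2nd edition.

\bibitem[Cohen and Lempel(1985)]{CL85}
Cohen, G. and Lempel, A. (1985). Linear intersecting codes. \emph{Discrete
Math.}, 56, 35--43.

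\bibitem[Ehrenfeucht and Rozenberg(1990)]{ER90}
Ehrenfeucht, A. and Rozenberg, G. (1990). Partial (set) 2-structures, Parts I and
II. \emph{Acta Inform.}, 27, 315--368.

\bibitem[Hromkovi{\v c} and Schnitger(2003)]{HS03}
Hromkovi{\v c}, J. and Schnitger, G. (2003). Nondeterministic communication with
a limited number of advice bits. \emph{SIAM J. Comput.}, 33, 43--68.

\bibitem[Jecker et~al.(2021)]{JMW21}
Jecker, I., Mazzocchi, N., and Wolf, P. (2021). Decomposing permutation automata.
In \emph{Proc. CONCUR 2021}.

\bibitem[Kallaugher and Price(2020)]{KP20}
Kallaugher, J. and Price, E. (2020). Separations and equivalences between
turnstile streaming and linear sketching. In \emph{Proc. STOC 2020}.
arXiv:1905.02358.

\bibitem[Karp and Rabin(1987)]{KR87}
Karp, R.M. and Rabin, M.O. (1987). Efficient randomized pattern-matching
algorithms. \emph{IBM J. Res. Dev.}, 31, 249--260.

\bibitem[Komenda et~al.(2012)]{KMS12}
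Komenda, J., Masopust, T., and van Schuppen, J.H. (2012). On algorithms and
extensions of coordination control of discrete-event systems. In \emph{Proc.
WODES 2012}. arXiv:1207.6200.

\bibitem[Komenda et~al.(2015)]{KMS15}
Komenda, J., Masopust, T., and van Schuppen, J.H. (2015). Coordination control of
discrete-event systems revisited. \emph{Discrete Event Dyn. Syst.}, 25, 65--94.
arXiv:1307.4332.

\bibitem[Komenda and van Schuppen(2008)]{KvS08}
Komenda, J. and van Schuppen, J.H. (2008). Coordination control of discrete-event
systems. In \emph{Proc. WODES 2008}.

\bibitem[Kupferman and Mosheiff(2015)]{KM15}
Kupferman, O. and Mosheiff, J. (2015). Prime languages. \emph{Inform. and
Comput.}, 240, 90--107.

\bibitem[Li et~al.(2014)]{LNW14}
Li, Y., Nguyen, H.L., and Woodruff, D.P. (2014). Turnstile streaming algorithms
might as well be linear sketches. In \emph{Proc. STOC 2014}.

\bibitem[Lin(1991)]{Lin91}
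Lin, J. (1991). Divergence measures based on the Shannon entropy. \emph{IEEE
Trans. Inform. Theory}, 37, 145--151.

\bibitem[Liu et~al.(2019)]{LCL19}
Liu, Y., Cai, K., and Li, Z. (2019). On scalable supervisory control of
multi-agent discrete-event systems. \emph{Automatica}, 108. arXiv:1704.08858.

\bibitem[Rohloff and Lafortune(2006)]{RL06}
Rohloff, K. and Lafortune, S. (2006). The verification and control of interacting
similar discrete-event systems. \emph{SIAM J. Control Optim.}, 45, 634--667.

\bibitem[Su and Wonham(2004)]{SW04}
Su, R. and Wonham, W.M. (2004). Supervisor reduction for discrete-event systems.
\emph{Discrete Event Dyn. Syst.}, 14, 31--53.

\end{thebibliography}

\end{document}
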